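# Reflected Cross-Validation for Choosing the Parameter in Convex Regularization with Unknown Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $f_0$ is estimated from data $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, by least squares with one of $M$ arbitrary convex penalties. The errors are independent and symmetric, but their distributions are unknown and may all differ. In this setting generalized cross-validation (GCV), robust GCV and leave-one-out cross-validation can all be inconsistent. We propose a rule that measures the influence of groups of data by reflecting them about a pilot fit. Let $\ell<1$ bound the leverages of the quadratic part of the problem. For every $n$, $f_0$ and $\eta>0$, and suitable groups, the prediction loss of the rule is with high probability at most $1+\eta+C\ell/(1-\ell)^2$ times the smallest loss, plus a term of order $s^2\log M/n$. Here $C$ is absolute, $s=\max|\varepsilon_i|$, and the constant in the last term depends only on $\ell$, $\eta$ and the confidence level. No rule has a leading constant below $1+\ell/(1-\ell)^2$, and the logarithm cannot be removed. If symmetry is weakened to mean zero, no rule has any finite leading constant. For operator equations with uniformly bounded functionals and any convex penalty, adding a small quadratic term gives an asymptotically optimal method, provided that the optimal solution $f^\circ$ has loss of larger order than $(s^2+\|f^\circ\|^2)\log^2n/n$.

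Subject Classifications: 65J20, 65J22, 62G08, 62J07

## 1 Introduction

Let $W$ be a Hilbert space and let $L_1,\dots,L_n$ be bounded linear functionals on $W$. We wish to recover $f_0\in W$ from

$$y_i=L_if_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The main example is an ill-posed equation $Kf=g$ sampled at points $x_i$, so that $L_if=Kf(x_i)$. Write $Lf=(L_1f,\dots,L_nf)^T$. The regularized solution $f_\lambda$ solves

$$\text{minimize}\quad n^{-1}\|Lf-y\|^2+\alpha\|Pf\|_W^2+J_\lambda(f). \tag{1.2}$$

Here $\alpha\ge0$ is fixed, $P$ is an orthogonal projection with finite dimensional null space, and $J_\lambda:W\to(-\infty,\infty]$ is convex. The index $\lambda$ ranges over a set $\Lambda$ with $M$ elements, and may stand for one weight, several weights or the type of penalty. Tikhonov, total variation, $\ell^1$ and entropy penalties are included, as are convex constraints. The aim is to choose $\lambda$ from the data so that the loss

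$$R(\lambda)=n^{-1}\|Lf_\lambda-Lf_0\|^2$$

is close to its minimum.

For quadratic penalties and errors of equal variance, the standard choice is generalized cross-validation (GCV), whose asymptotic optimality was studied by Craven and Wahba [6] and Li [8]. To improve its reliability, Lukas [10] added to the GCV function a multiple of an approximation to the average influence

$$n^{-1}\sum_{i=1}^n\|Lf_\lambda-Lf_\lambda^{[i]}\|^2, \tag{1.3}$$

where $f_\lambda^{[i]}$ is computed without the $i$th observation. Under assumptions on the spectrum and on $f_0$, he proved that the minimizer of the expected value of this robust GCV (RGCV) function is asymptotically optimal for a robust risk; see also [11]. This suggests a broader question. Can measurements of influence give a parameter choice that is reliable for every $n$, for every convex penalty, and without a model for the errors?

Parts of the question have been answered. For linear estimators and unequal variances, Andrews [1] proved asymptotic optimality of leave-one-out cross-validation under leverage and moment conditions, and Liu and Okui [9] studied a version of $C_p$ based on squared residuals. For nonlinear Lipschitz estimators, Bellec and Zhang [2] proved oracle inequalities for the minimizer of Stein's unbiased risk estimate. They assume normal errors of known variance, and their remainder can grow with the size of the Jacobians. Under the same error model, the coupled bootstrap of Oliveira, Lei and Tibshirani [14] estimates the risk of any method at an increased noise level. Closest to our assumptions is the wild refitting of Wainwright [18], which, like the wild bootstrap [19], changes the signs of residuals. It allows heterogeneous symmetric errors and bounds the prediction error of a given method from above. As far as we know, no earlier result compares a data-based choice with the best parameter, with leading constant near 1 and a logarithmic remainder, for general convex penalties and unknown heterogeneous error distributions.

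We obtain such a result and determine the order of the price of not knowing the errors. Section 2 defines the leverage $\ell$ of (1.2), which depends only on $L$, $\alpha$ and $P$. Section 3 shows that deleting single observations does not measure influence adequately for convex penalties, and introduces *reflected cross-validation*. This method reflects groups of observations about a pilot fit, and records the changes in the fitted values and in the minimum value of (1.2). It uses no derivatives and no variance estimates.

The main result is Theorem 4.1. For symmetric errors, $\ell<1$ and suitable groups, it gives, with probability at least $1-p$,

$$R(\hat\lambda)\le\Big(1+\eta+\frac{C\ell}{(1-\ell)^2}\Big)\min_\lambda R(\lambda)+C_{\ell,\eta}\,\frac{\max_i\varepsilon_i^2\,\log(2M/p)}{n}. \tag{1.4}$$

Nothing is assumed about $f_0$ or the decay of the spectrum. The theorem also covers the robust loss obtained by adding a multiple of (1.3) to $R$. Corollary 4.2 applies it to operator equations with uniformly bounded functionals, where a very small $\alpha$ makes $\ell$ tend to zero.

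Section 5 gives lower bounds for all rules. The excess of the best possible leading constant over 1 has exactly the order $\ell/(1-\ell)^2$, which is also the leverage factor in Cook's distance [5]. Symmetry cannot be replaced by mean zero, and a logarithmic remainder is needed even for a single scalar parameter and standard normal errors. All results concern the prediction loss. We have not optimized constants or computational cost.

## 2 The regularized solution and leverage

Throughout, (1.2) is assumed to have a minimizer, with finite value, for every $y\in\mathbb R^n$ and $\lambda\in\Lambda$. Norms and inner products without subscripts are Euclidean. The letter $C$ denotes absolute constants that may change between occurrences. Put

$$Q(f)=\|Lf\|^2+n\alpha\|Pf\|_W^2,\qquad O_{\lambda,y}(f)=\|Lf-y\|^2+n\alpha\|Pf\|_W^2+nJ_\lambda(f),$$

and define the fitted vector and the value function by

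$$g_\lambda(y)=Lf_\lambda,\qquad \Psi_\lambda(y)=\tfrac12\big(\|y\|^2-\min_fO_{\lambda,y}(f)\big).$$

Both are available once (1.2) has been solved. We write $g_0=Lf_0$.

Let $A_0$ be the influence matrix of (1.2) with $J_\lambda$ omitted. It is symmetric and satisfies $0\le A_0\le I$. If $\alpha=0$, it is the projection onto the range of $L$. The *leverage* of the problem is $\max_i(A_0)_{ii}$.

Partition $\{1,\dots,n\}$ into $k$ folds, some possibly empty, chosen independently of the data. Let $\Pi_j$ be the coordinate projection onto the $j$th fold. The *fold leverage* is the computable number

$$\vartheta=\max_j\|\Pi_jA_0\Pi_j\|\le1.$$

**Lemma 2.1** *The vector $g_\lambda(y)$ does not depend on the choice of minimizer. For $y,v\in\mathbb R^n$ and $h=g_\lambda(y+v)-g_\lambda(y)$,*

$$\|h\|^2\le\langle h,v\rangle,\qquad \|\Pi_jh\|^2\le\vartheta\langle h,v\rangle, \tag{2.1}$$

$$\langle g_\lambda(y),v\rangle\le\Psi_\lambda(y+v)-\Psi_\lambda(y)\le\langle g_\lambda(y+v),v\rangle. \tag{2.2}$$

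**Proof** The function $O_{\lambda,y}-Q$ is convex. Hence, if $f$ minimizes $O_{\lambda,y}$, then

$$O_{\lambda,y}(f')\ge O_{\lambda,y}(f)+Q(f'-f)\quad\text{for all }f'. \tag{2.3}$$

Let $f'$ minimize $O_{\lambda,y+v}$, and add to (2.3) the same inequality with the two problems interchanged. This gives $Q(f'-f)\le\langle h,v\rangle$, which proves uniqueness of the fit and the first part of (2.1).

For $z\in\mathbb R^n$, let $f_z$ solve the problem with data $z$ and $J_\lambda$ omitted. The normal equations state that $\langle z,L\phi\rangle=Q(f_z,\phi)$ for all $\phi\in W$, where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. In particular $Q(f_z)=z^TA_0z$, and so

$$\langle z,L\phi\rangle^2\le (z^TA_0z)\,Q(\phi).$$

Taking $\phi=f'-f$ and $z=\Pi_jh$ gives the second part of (2.1). Finally, $\Psi_\lambda$ is a maximum of affine functions of $y$, and one attaining the maximum at $y$ has slope $g_\lambda(y)$. This proves (2.2). □

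Two known matrix inequalities show that $\vartheta$ can be made close to the leverage.

**Lemma 2.2** *Suppose that the leverage is at most $\ell$, where $\ell>0$.*

*(a) For every $k$ there is a partition with $\vartheta\le(k^{-1/2}+\ell^{1/2})^2$.*

*(b) If the indices are assigned to folds independently and uniformly, then $\vartheta\le\max\{6/k,\ \ell\log_2(n^2k)\}$ with probability at least $1-1/n$.*

**Proof** Let $a_i$ be the columns of $A_0^{1/2}$. Then $\|a_i\|^2\le\ell$ and $\sum_i a_ia_i^T\le I$. Also $\|\Pi_jA_0\Pi_j\|$ is the norm of the sum of $a_ia_i^T$ over the $j$th fold.

Marcus, Spielman and Srivastava [12, Corollary 1.5] proved that vectors of squared norm at most $\ell$, whose outer products sum to $I$, can be split into $k$ classes with each class sum of norm at most $(k^{-1/2}+\ell^{1/2})^2$. Adjoining short vectors to the $a_i$ to make the sum equal to $I$ gives (a).

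The matrix Chernoff bound [16] implies the following. If independent positive semidefinite $n\times n$ matrices have norm at most $\ell$, and their expected sum has norm at most $1/k$, then for $t\ge6/k$ their sum has norm at least $t$ with probability at most $n2^{-t/\ell}$. A union bound over the folds gives (b). □

## 3 Reflected cross-validation method

We first show why a new measure of influence is needed. For a nonlinear method, let $A$ be the Jacobian of $g_\lambda$ at $y$. The RGCV function of [10] is then

$$\big[\gamma+(1-\gamma)n^{-1}\mathrm{tr}(A^2)\big]\,\frac{n^{-1}\|y-g_\lambda(y)\|^2}{(1-n^{-1}\mathrm{tr}A)^2},\qquad 0<\gamma\le1.$$

Its exact counterpart is $\gamma$ times the leave-one-out score $n^{-1}\sum_i(y_i-L_if_\lambda^{[i]})^2$, plus $1-\gamma$ times (1.3). For $\gamma=1$ these are GCV and ordinary cross-validation.

**Proposition 3.1** *Let $n=BN$ with integers $B,N\ge2$. There is a problem with leverage $1/B$, two convex penalties and independent symmetric errors bounded by 1, for which $\min R=0$ and the following holds with probability $1/2$. For every $\gamma\in(0,1]$, both criteria above select a solution with $R=1/(4B^2)$.*

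**Proof** Take $W=\mathbb R^N$, $\alpha=0$ and $f_0=0$, and observe each coordinate of $f$ in a block of $B$ observations. In block $i$, one error is a random sign $\chi_i$ and the others are zero. The first penalty constrains $f$ to be 0. The second constrains $f/a$, where $a=1/(2B)$, to the convex hull of the sign vectors with product $+1$.

Suppose that $\prod_i\chi_i=1$, and delete at most one observation. At $f=a\chi$, let $t_i$ be $\chi_i$ times the sum of the remaining residuals in block $i$. Then $t_i=1/2$ for a complete block, and $t_i\ge-(B-1)a>-1/2$ for an incomplete one. Every other vertex differs from $a\chi$ on a nonempty set of even size, and the sum of the $t_i$ over such a set is positive. Hence $a\chi$ is the unique solution, and remains so under small changes of $y$.

Thus both candidates have zero Jacobian and zero influence, and both criteria reduce to $\gamma/n$ times the residual sum of squares. This sum is $N$ for the first candidate and $N(1-3/(4B))$ for the second, whose loss is $a^2$. □

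Now let $m\in\mathbb R^n$ be a *pilot*, that is, a guess at $g_0$. Reflecting the data in fold $j$ about $m$ gives

$$y^{[j]}(m)=y-2\Pi_j(y-m).$$

Solve (1.2) for each of these $k$ data vectors, and form

$$G_\lambda(m)=\sum_{j=1}^k\Pi_j\,g_\lambda\big(y^{[j]}(m)\big),\qquad D_\lambda(m)=\sum_{j=1}^k\Big[\Psi_\lambda\big(y^{[j]}(m)\big)-\Psi_\lambda(y)\Big].$$

The *reflected cross-validation function* is

$$V(\lambda;m)=n^{-1}\big(\|G_\lambda(m)-m\|^2+D_\lambda(m)\big). \tag{3.1}$$

The idea is as follows. If $m=g_0$, each reflected vector has the same distribution as $y$. The first term of (3.1) is then close to $R(\lambda)$, and the second is nearly independent of $\lambda$. When $m$ moves away from $g_0$, the change in the second term cancels the main $\lambda$-dependent part of the change in the first. This cancellation is deterministic, so the pilot may depend on the data in any way.

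For comparison, suppose that $g_\lambda(y)=Ay$ and the folds are single points. With $\rho=y-m$, and up to a term independent of $\lambda$,

$$nV(\lambda;m)=\|y-Ay\|^2+2\sum_i a_{ii}\rho_i^2+4\sum_ia_{ii}\rho_i\big(a_{ii}\rho_i-(Ay-m)_i\big).$$

The first two terms form a residual-based $C_p$ criterion of the kind used in [9].

The next lemma describes the dependence on the pilot.

**Lemma 3.1** *Let $b=m'-m$ and $w=G_\lambda(m')-G_\lambda(m)$. Then*

$$\|w\|^2\le2\vartheta\langle w,b\rangle,\qquad 0\le D_\lambda(m')-D_\lambda(m)-2\langle G_\lambda(m),b\rangle\le2\langle w,b\rangle. \tag{3.2}$$

*Consequently $\|w\|\le2\vartheta\|b\|$, $\|w-\vartheta b\|\le\vartheta\|b\|$ and $\|w-b\|\le\|b\|$.*

**Proof** We have $y^{[j]}(m')-y^{[j]}(m)=2\Pi_jb$. Apply the second part of (2.1) and (2.2) with $v=2\Pi_jb$, and sum over $j$. The last three bounds follow from the first inequality in (3.2). □

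It remains to find a pilot. Assume that $\vartheta<1$, and write

$$\zeta=1-\vartheta,\qquad m_\lambda=g_\lambda(y),\qquad \delta_{\lambda\nu}=\|m_\lambda-m_\nu\|,\qquad z_\lambda=G_\lambda(m_\lambda)-m_\lambda.$$

The vector $z_\lambda$ records how far each fold moves its own fitted values when its residuals are reversed. Define

$$U(\lambda)=\frac{5\|z_\lambda\|^2}{\zeta^2}+\max_{\nu\in\Lambda}\Big\{D_\lambda(m_\lambda)-D_\nu(m_\lambda)+\frac{\delta_{\lambda\nu}^2-\|G_\nu(m_\lambda)-m_\lambda\|^2}{\zeta}-\frac{\delta_{\lambda\nu}^2}{2}\Big\}. \tag{3.3}$$

The first term is an influence penalty in the spirit of [10]. The second measures the evidence that other candidates provide against the hypothesis $g_0=m_\lambda$. Selection by pairwise tests is a classical idea; see Birgé [3].

**The rule.** Fix $\gamma\in(0,1]$ and any finite nonnegative function $F(\lambda)$, which may depend on the data.

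1. Let $\tilde\lambda$ minimize $U(\lambda)$.
2. Let $\hat\lambda$ minimize $\gamma V(\lambda;m_{\tilde\lambda})+(1-\gamma)F(\lambda)$.

The basic rule has $\gamma=1$ and requires $O(kM^2)$ solutions of (1.2). Taking $\gamma<1$ and $F$ equal to (1.3) gives an analogue of RGCV. The corresponding *robust loss* is

$$\overline R(\lambda)=\gamma R(\lambda)+(1-\gamma)F(\lambda).$$

The reason for the form of (3.3) is that two distant candidates cannot both have a small score, whatever the data.

**Lemma 3.2** *For every $y$ and all $\lambda,\nu\in\Lambda$, we have $U(\lambda)+U(\nu)\ge\delta_{\lambda\nu}^2/2$.*

**Proof** Put $b=m_\nu-m_\lambda$, $\delta=\|b\|$, $w=G_\nu(m_\nu)-G_\nu(m_\lambda)$ and $t=w-z_\nu=m_\nu-G_\nu(m_\lambda)$. By Lemma 3.1,

$$\begin{aligned}\|t\|^2&=\|w\|^2-2\langle w,z_\nu\rangle+\|z_\nu\|^2\\&\le2\vartheta\langle t,b\rangle+2\langle z_\nu,\vartheta b-w\rangle+\|z_\nu\|^2\\&\le2\vartheta\langle t,b\rangle+2\delta\|z_\nu\|+\|z_\nu\|^2.\end{aligned}$$

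Since $G_\nu(m_\lambda)-m_\lambda=b-t$ and $2\delta\|z_\nu\|/\zeta\le\delta^2/4+4\|z_\nu\|^2/\zeta^2$, it follows that

$$\frac{\delta^2-\|G_\nu(m_\lambda)-m_\lambda\|^2}{\zeta}=\frac{2\langle t,b\rangle-\|t\|^2}{\zeta}\ge2\langle t,b\rangle-\frac{\delta^2}{4}-\frac{5\|z_\nu\|^2}{\zeta^2}.$$

Also (3.2) gives $D_\nu(m_\nu)-D_\nu(m_\lambda)\ge2\langle m_\nu-t,b\rangle$. Therefore

$$\frac{5\|z_\nu\|^2}{\zeta^2}+D_\nu(m_\nu)-D_\nu(m_\lambda)+\frac{\delta^2-\|G_\nu(m_\lambda)-m_\lambda\|^2}{\zeta}\ge2\langle m_\nu,m_\nu-m_\lambda\rangle-\frac{\delta^2}{4}.$$

Add the same inequality with $\lambda$ and $\nu$ interchanged. The right sides sum to $3\delta^2/2$. By (3.3), the left sides sum to at most $U(\lambda)+U(\nu)+\delta^2$. □

## 4 Optimality properties of reflected cross-validation

### 4.1 Framework for the analysis

**Assumption 4.1** One of the following holds.

(a) The distribution of $\varepsilon$ is unchanged when the sign of any one coordinate is reversed. In this case put $s=\max_i|\varepsilon_i|$.

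(b) The errors are independent, with $\varepsilon_i\sim N(0,\sigma_i^2)$. In this case put $s=\max_i\sigma_i$.

Case (a) includes all independent symmetric errors, with no moment condition. It also allows arbitrary dependence among the magnitudes $|\varepsilon_i|$. Case (b) is listed separately because it usually gives a smaller $s$. The rule does not use $s$.

In case (a), we condition on the magnitudes throughout this subsection. Then $s$ is constant and $\varepsilon_i=|\varepsilon_i|\chi_i$, with independent uniform signs $\chi_i$.

We use Marton's coupling method [13]. The proof is included because one coupling must satisfy two estimates at once.

**Lemma 4.1** *Let $x>0$ and $\tau=s\sqrt{8x}$, and suppose that $\Pr(\varepsilon\in\mathcal E)\ge e^{-x}$. There are random vectors $X$ and $Y$, distributed as $\varepsilon$ and as $\varepsilon$ given $\varepsilon\in\mathcal E$ respectively, such that for every measurable $a:\mathbb R^n\to\mathbb R^n$,*

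$$E|\langle a(X),X-Y\rangle|\le\tau\big(E\|a(X)\|^2\big)^{1/2},\qquad E|\langle a(Y),X-Y\rangle|\le\tau\big(E\|a(Y)\|^2\big)^{1/2}.$$

**Proof** The conditioned law has relative entropy at most $x$ with respect to the original law.

Talagrand's inequality [15] states that a law with relative entropy at most $x$ with respect to $N(0,I)$ can be coupled to $N(0,I)$ with mean square distance at most $2x$. In case (b), scaling the coordinates gives $E\|X-Y\|^2\le2s^2x$, and the Cauchy–Schwarz inequality completes the proof.

In case (a), let $t_1,\dots,t_n$ be independent and uniform on $[-1,1]$. Define successively

$$\chi_i=\operatorname{sign}t_i,\qquad \chi_i'=\operatorname{sign}(t_i+\mu_i),$$

where $\mu_i$ is the mean of the $i$th sign under the conditioned law, given that the earlier signs are $\chi'_1,\dots,\chi'_{i-1}$. Then $X_i=|\varepsilon_i|\chi_i$ and $Y_i=|\varepsilon_i|\chi'_i$ have the required laws. The chain rule for entropy and Pinsker's inequality give $E\sum_i\mu_i^2\le2x$.

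Given $\chi$ and $t_1,\dots,t_{i-1}$, the variable $t_i$ is uniform on an interval of length 1. Hence $\chi_i\ne\chi_i'$ has conditional probability at most $|\mu_i|$. Given the whole of $\chi'$, the vector $t$ is uniform on a product of intervals, and the same event has conditional probability either 0 or $|\mu_i|/(1+|\mu_i|)$. Thus, for both $Z=X$ and $Z=Y$,

$$E|\langle a(Z),X-Y\rangle|\le2s\,E\sum_i|a_i(Z)|\,|\mu_i|\le2s\sqrt{2x}\,\big(E\|a(Z)\|^2\big)^{1/2}.\qquad\square$$

We now examine the reflected quantities at the ideal pilot $g_0$. Define

$$r_\lambda=\|g_\lambda(y)-g_0\|,\qquad u_\lambda=G_\lambda(g_0)-g_0,\qquad Z_\lambda=D_\lambda(g_0)+2\langle g_0,\varepsilon\rangle.$$

Concentration of the total loss of convex least squares estimators is known from [4, 17]. We need concentration on each fold, and also for the value function.

**Lemma 4.2** *Let $0<p<1$, $x=\log(9kM/p)$ and $\sigma_*=ks\sqrt{8x}$. With probability at least $1-p$, for all $\lambda\in\Lambda$,*

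$$\big|\|u_\lambda\|-r_\lambda\big|\le\omega_\lambda,\qquad |Z_\lambda|\le\omega_\lambda^2,\qquad\text{where }\ \omega_\lambda^2=80\sigma_*(\sigma_*+r_\lambda). \tag{4.1}$$

**Proof** Fix $\lambda$ and put

$$e(v)=g_\lambda(g_0+v)-g_0,\qquad H(v)=\Psi_\lambda(g_0+v)-\langle g_0,v\rangle,$$

$$\rho^2=E\|e(\varepsilon)\|^2,\qquad \Delta=\tau+\sqrt{2\tau\rho}.$$

All expectations below are finite, since $e$ is Lipschitz by (2.1). Take any event of probability at least $e^{-x}$ and the coupling of Lemma 4.1. Let $d^2=E\|e(X)-e(Y)\|^2$, so that $(E\|e(Y)\|^2)^{1/2}\le\rho+d$. By (2.1),

$$d^2\le E\langle e(X)-e(Y),X-Y\rangle\le\tau(2\rho+d).$$

Hence $d\le\Delta$. By (2.2), $H(Y)-H(X)$ lies between $\langle e(X),Y-X\rangle$ and $\langle e(Y),Y-X\rangle$, so

$$|EH(Y)-EH(X)|\le\tau(\rho+\Delta)\le\Delta^2.$$

Thus conditioning on such an event changes the mean of $\|\Pi_je(\varepsilon)\|$ and the root mean square of $\|e(\varepsilon)\|$ by at most $\Delta$. It changes the mean of $H(\varepsilon)$ by at most $\Delta^2$. Applying this to the one-sided tail events themselves gives

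$$\begin{aligned}&\Pr\big(\big|\|\Pi_je(\varepsilon)\|-E\|\Pi_je(\varepsilon)\|\big|>\Delta\big)\le2e^{-x},\\&\Pr\big(|H(\varepsilon)-EH(\varepsilon)|>\Delta^2\big)\le2e^{-x},\\&\Pr(r_\lambda<\rho-\Delta)\le e^{-x}.\end{aligned}$$

Each vector $\varepsilon^j=\varepsilon-2\Pi_j\varepsilon$ has the law of $\varepsilon$, so the first two bounds also hold for $\varepsilon^j$. Moreover,

$$\|u_\lambda\|^2=\sum_j\|\Pi_je(\varepsilon^j)\|^2,\qquad r_\lambda^2=\sum_j\|\Pi_je(\varepsilon)\|^2,\qquad Z_\lambda=\sum_j\big[H(\varepsilon^j)-H(\varepsilon)\big].$$

Outside an event of probability at most $(6k+3)e^{-x}\le p/M$, we therefore have

$$\big|\|u_\lambda\|-r_\lambda\big|\le2\sqrt k\,\Delta,\qquad |Z_\lambda|\le2k\Delta^2,\qquad \rho\le r_\lambda+\Delta.$$

The last inequality gives

$$\Delta^2\le2\tau^2+4\tau r_\lambda+4\tau\Delta\le10\tau^2+4\tau r_\lambda+\Delta^2/2.$$

Hence $4k\Delta^2\le80k\tau^2+32k\tau r_\lambda\le\omega_\lambda^2$. A union bound over $\Lambda$ completes the proof. □

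### 4.2 Behaviour for any $n$

**Theorem 4.1** *Suppose that Assumption 4.1 holds and $\vartheta<1$. Let $0<p<1$. For any $n$, any $f_0$ and any $M$ convex penalties, with probability at least $1-p$ the rule of Section 3 satisfies*

$$\overline R(\hat\lambda)\le\Big(1+\eta+\frac{C\vartheta}{(1-\vartheta)^2}\Big)\min_{\lambda\in\Lambda}\overline R(\lambda)+C\gamma\Big(\frac1{\eta^3}+\frac1{(1-\vartheta)^4}\Big)\frac{k^2s^2\log(9kM/p)}{n}$$

*for all $\eta\in(0,1]$, where $C$ is an absolute constant. For $\gamma=1$ this is a bound for the ordinary loss $R$.*

**Proof** We work on the event (4.1), and the rest of the argument is deterministic. For any pilot $m$, put $b=m-g_0$. Lemma 3.1, applied to the pilots $g_0$ and $m$, gives for every $\nu\in\Lambda$

$$G_\nu(m)-m=u_\nu+w_\nu-b,\qquad D_\nu(m)=2\langle g_0,b-\varepsilon\rangle+Z_\nu+2\langle u_\nu,b\rangle+\beta_\nu, \tag{4.2}$$

where

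$$\|w_\nu\|\le2\vartheta\|b\|,\qquad\|w_\nu-b\|\le\|b\|,\qquad0\le\beta_\nu\le2\langle w_\nu,b\rangle\le4\vartheta\|b\|^2. \tag{4.3}$$

*Step 1: the pilot.* Fix $\lambda$, take $m=m_\lambda$, and write $r=r_\lambda=\|b\|$ and $a=r+\sigma_*$. For $\nu\in\Lambda$ write $\delta=\delta_{\lambda\nu}$. Then

$$|r_\nu-\delta|\le r,\qquad\omega_\lambda\le9a,\qquad\omega_\nu\le9\big(a+\sqrt{\sigma_*\delta}\big).$$

From (4.1)–(4.3),

$$\|z_\lambda\|\le2r+\omega_\lambda\le11a,\qquad\|G_\nu(m)-m\|\ge\delta-2r-\omega_\nu.$$

Since $\delta^2-t^2\le2\delta(\delta-t)$ for all real $t$, we get

$$\delta^2-\|G_\nu(m)-m\|^2\le2\delta(2r+\omega_\nu)\le C\big(a\delta+\sigma_*^{1/2}\delta^{3/2}\big).$$

Again from (4.1)–(4.3),

$$D_\lambda(m)-D_\nu(m)\le\omega_\lambda^2+\omega_\nu^2+2r\big(\|u_\lambda\|+\|u_\nu\|\big)+4r^2\le C(a^2+a\delta).$$

By Young's inequality, the expression in braces in (3.3) is therefore at most

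$$C\Big(a^2+\frac{a\delta}{\zeta}+\frac{\sigma_*^{1/2}\delta^{3/2}}{\zeta}\Big)-\frac{\delta^2}2\le C\Big(\frac{a^2}{\zeta^2}+\frac{\sigma_*^2}{\zeta^4}\Big).$$

Hence $U(\lambda)\le C(r_\lambda^2/\zeta^2+\sigma_*^2/\zeta^4)$ for every $\lambda$. Lemma 3.2 and the definition of $\tilde\lambda$ give $\delta_{\tilde\lambda\lambda}^2\le4U(\lambda)$. By the triangle inequality, the pilot error $d=\|m_{\tilde\lambda}-g_0\|$ satisfies

$$d^2\le C\big(\zeta^{-2}\min_\lambda r_\lambda^2+\zeta^{-4}\sigma_*^2\big). \tag{4.4}$$

*Step 2: the criterion approximates the loss.* Now take $m=m_{\tilde\lambda}$. When (4.2) is substituted in (3.1), the terms $2\langle u_\lambda,b\rangle$ cancel. This leaves

$$nV(\lambda;m)=c+\|u_\lambda\|^2+Z_\lambda+2\langle u_\lambda,w_\lambda\rangle+\|w_\lambda\|^2-\big(2\langle w_\lambda,b\rangle-\beta_\lambda\big),$$

where $c=\|b\|^2+2\langle g_0,b-\varepsilon\rangle$ does not depend on $\lambda$. By (4.3), both $\|w_\lambda\|^2$ and $2\langle w_\lambda,b\rangle-\beta_\lambda$ lie in $[0,4\vartheta d^2]$. Therefore

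$$\big|nV(\lambda;m)-c-\|u_\lambda\|^2-Z_\lambda\big|\le4\vartheta d\|u_\lambda\|+4\vartheta d^2\le\tfrac14\vartheta\|u_\lambda\|^2+20\vartheta d^2.$$

Also, (4.1) and Young's inequality give

$$\big|\|u_\lambda\|^2-r_\lambda^2\big|+|Z_\lambda|\le2r_\lambda\omega_\lambda+2\omega_\lambda^2\le\tfrac18\eta r_\lambda^2+T,\qquad T=C\sigma_*^2/\eta^3.$$

In particular $\|u_\lambda\|^2\le2r_\lambda^2+T$. With $\kappa=\eta/8+\vartheta/2<3/4$, we obtain

$$|nV(\lambda;m)-c-r_\lambda^2|\le\kappa r_\lambda^2+20\vartheta d^2+2T\quad\text{for all }\lambda. \tag{4.5}$$

*Step 3: the final choice.* Put $\mathcal L_\lambda=n\overline R(\lambda)/\gamma$, so that $\mathcal L_\lambda\ge r_\lambda^2$. By (4.5) and the definition of $\hat\lambda$,

$$(1-\kappa)\mathcal L_{\hat\lambda}\le(1+\kappa)\min_\lambda\mathcal L_\lambda+40\vartheta d^2+4T.$$

Since $\kappa<3/4$, this implies

$$\mathcal L_{\hat\lambda}\le(1+\eta+4\vartheta)\min_\lambda\mathcal L_\lambda+160\vartheta d^2+16T.$$

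Insert (4.4), use $\min r_\lambda^2\le\min\mathcal L_\lambda$, and multiply by $\gamma/n$. □

In the problem of Proposition 3.1, let each of $B$ folds contain one observation from every block. Then $\vartheta=1/B$, and for fixed $B$ and $\gamma=1$ the theorem gives $R(\hat\lambda)=O_P(1/n)$. The criteria in that proposition have loss bounded away from zero with probability $1/2$.

**Corollary 4.1** *Let $0<\ell<1$ and $\eta>0$. For every problem with leverage at most $\ell$, there are folds, depending only on $A_0$, $\ell$ and $\eta$, for which the rule with $\gamma=1$ satisfies (1.4) with probability at least $1-p$ under Assumption 4.1(a).*

**Proof** The function $t/(1-t)^2$ is continuous and increasing on $[0,1)$. By Lemma 2.2(a), we can choose $k$, depending only on $\ell$ and $\eta$, and a partition such that

$$\vartheta\le\frac{1+\ell}2,\qquad \frac{C\vartheta}{(1-\vartheta)^2}\le\frac{C\ell}{(1-\ell)^2}+\frac\eta2.$$

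Apply Theorem 4.1 with $\min(1,\eta/2)$ in place of $\eta$. □

### 4.3 Asymptotic behaviour for operator equations

Suppose that $\|L_i\|^2\le\bar q$ for all $i$ and $n$. For $L_if=Kf(x_i)$, this follows from Assumption 4.4 of [10]. Let $J:W\to[0,\infty]$ be convex, lower semicontinuous and not identically infinite. We compare our method with the usual problem

$$\text{minimize}\quad n^{-1}\|Lf-y\|^2+\lambda J(f), \tag{4.6}$$

which has a continuous parameter and no added quadratic term.

To define the method, take in (1.2)

$$P=I,\qquad\alpha=n^{-1}\log^2n,\qquad J_\lambda=\lambda J.$$

Let $\Lambda$ consist of the points $e^{-n}(1+1/n)^i$, $i=0,1,\dots$, that do not exceed $e^n$. Use $\gamma=1$ and $k=\lceil\sqrt{\log n}\,\rceil$ random folds. None of these choices depends on $f_0$ or the errors.

**Corollary 4.2** *In this setting, suppose that Assumption 4.1 holds. Let $f^\circ$ be a solution of (4.6) for any $\lambda^\circ\in[e^{-n},e^n]$, possibly chosen with knowledge of $f_0$ and $\varepsilon$. Put $R^\circ=n^{-1}\|Lf^\circ-Lf_0\|^2$. If*

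$$\frac{(s^2+\|f^\circ\|_W^2)\log^2n}{nR^\circ}\to0\quad\text{in probability},$$

*then $R(\hat\lambda)\le(1+o_P(1))R^\circ$.*

**Proof** We have

$$(A_0)_{ii}=\max_f\{2L_if-Q(f)\}\le\frac{\bar q}{n\alpha}=\frac{\bar q}{\log^2n}.$$

Hence $\vartheta\to0$ in probability by Lemma 2.2(b). Also $M\le4n^2+1$. With $p=1/n$ and any fixed $\eta$, the remainder in Theorem 4.1 is $O_P(s^2\log^2n/n)=o_P(R^\circ)$. It remains to show that $\min_\Lambda R\le(1+o_P(1))R^\circ$.

Let $\tilde f$ solve (1.2) with penalty $\lambda^\circ J$. Inequality (2.3) for the problem (4.6), together with the minimality of $\tilde f$, gives

$$\|L(\tilde f-f^\circ)\|^2+n\alpha\|\tilde f\|_W^2\le n\alpha\|f^\circ\|_W^2=o_P(nR^\circ). \tag{4.7}$$

Let $\lambda$ be the largest grid point not exceeding $\lambda^\circ$, and put $c=\lambda/\lambda^\circ\ge1-1/n$. Write $\Phi(f)=\|Lf-y\|^2+n\alpha\|f\|_W^2$. Apply (2.3) at $\lambda$ with $f'=\tilde f$, and add $c$ times the inequality $O_{\lambda^\circ,y}(f_\lambda)\ge O_{\lambda^\circ,y}(\tilde f)$. The terms in $J$ cancel, and by (4.7),

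$$\|L(\tilde f-f_\lambda)\|^2\le(1-c)\big(\Phi(\tilde f)-\Phi(f_\lambda)\big)\le\frac{\Phi(\tilde f)}n\le3\Big(\frac{\|\varepsilon\|^2}n+R^\circ+\alpha\|f^\circ\|_W^2\Big).$$

This is $o_P(nR^\circ)$, because $\|\varepsilon\|^2/n=O_P(s^2)$. The triangle inequality and (4.7) give $R(\lambda)\le(1+o_P(1))R^\circ$. □

For example, suppose that the errors are independent, symmetric and uniformly subexponential. If the best solution of (4.6) in the stated range has $\|f^\circ\|_W=O_P(1)$, and $nR^\circ$ grows at least like a positive power of $n$, then the hypothesis holds.

## 5 Lower bounds for all parameter choice methods

Call $\Gamma<\infty$ *attainable at leverage $\ell$*, for a class of error distributions, if for every $M$ there are a rule and a sequence $\delta_n\to0$ such that

$$R(\hat\lambda)\le\Gamma\min_\lambda R(\lambda)+\delta_n$$

with probability at least $3/4$. This must hold for every problem with $n$ observations, $M$ convex penalties and leverage at most $\ell$, for every $f_0$, and for every distribution in the class. The rule may be randomized and may use $L$, $\alpha$, $P$ and the penalties.

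**Theorem 5.1** *(a) For independent symmetric errors bounded by 2 and $0<\ell<1$, the infimum $\Gamma(\ell)$ of the attainable constants satisfies*

$$1+\frac{\ell}{(1-\ell)^2}\le\frac1{(1-\ell)^2}\le\Gamma(\ell)\le1+\frac{C\ell}{(1-\ell)^2}.$$

*No constant is attainable at $\ell=1$.*

*(b) For independent mean zero errors bounded by 2, no constant is attainable at any $\ell>0$.*

**Proof** The upper bound is Corollary 4.1. For the lower bounds take $W=\mathbb R^n$, $L=P=I$ and $n\alpha=1/\ell-1$, so that $A_0=\ell I$. There are two penalties, and the first constrains $f$ to be 0.

(a) Let $J_2=0$, so that $g_2(y)=\ell y$. If $f_0=0$ and the errors are random signs, then $R(1)=0$ and $R(2)=\ell^2$. If $f_0\in\{\pm1\}^n$ and the errors vanish, then $R(1)=1$ and $R(2)=(1-\ell)^2$.

Suppose that $\Gamma$ is attainable and $\Gamma(1-\ell)^2<1$. For large $n$, the rule must choose 1 in the first case and 2 in the second, each with probability at least $3/4$. But if $f_0$ is drawn uniformly in the second case, then $y$ has the same distribution in both. This is a contradiction.

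(b) We may assume that $\ell\le1/2$. Given $\Gamma$, choose $\theta\in(0,1/4]$ with $5\theta\Gamma<1$, and put

$$a=\frac{\theta}{1-\theta-\ell}\in(0,1],\qquad t=\ell a.$$

Let $\mathsf P_+$ give probability $1-\theta$ to $a$ and probability $\theta$ to $-1$. Its mean is $t$. Let $\mathsf P_-$ be its mirror image. Let $J_2$ constrain $f$ to $[-t,t]^n$. On the support of these distributions, $g_2(y)_i=t\operatorname{sign}y_i$.

In the first case, let $f_0=0$ and let the $y_i$ be independent with law $(\mathsf P_++\mathsf P_-)/2$. Then $R(1)=0$ and $R(2)=t^2$. In the second, let $f_0=t\chi$ with $\chi\in\{\pm1\}^n$, and let the $y_i$ be independent with laws $\mathsf P_{\chi_i}$. The errors have mean zero and are bounded by 2. Now $R(1)=t^2$, while $R(2)\to4\theta t^2$ in probability, uniformly in $\chi$.

The rule must therefore choose 1 in the first case and 2 in the second, each with probability at least $3/4-o(1)$. Averaging over uniform $\chi$ again makes the distributions of $y$ identical, which is a contradiction. □

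For ordered linear smoothers with normal errors of known variance, Kneip [7] obtained oracle inequalities with no logarithmic factor. Our last result shows that this does not extend to convex penalties of the form $\lambda J$.

**Theorem 5.2** *Fix an integer $B\ge1$, let $n=BN$ and $M=\lfloor N^{1/5}\rfloor$, and let the errors be independent $N(0,1)$. For large $N$ there are a problem with leverage $1/B$, a convex penalty $J$ and values $\lambda_1,\dots,\lambda_M>0$ with the following property. For any estimator $\hat f$ there is an $f_0$ such that, with probability tending to 1,*

$$\min_jR(\lambda_j)\le\frac1n,\qquad n^{-1}\|L\hat f-Lf_0\|^2\ge\frac{\log M}{2n}.$$

**Proof** Let $W=\mathbb R^N$ and $\alpha=0$, and observe each coordinate of $f/\sqrt B$ a total of $B$ times. Then $L$ is an isometry and the leverage is $1/B$. The statistic $z=L^Ty=f_0+\xi$ is sufficient, where $\xi\sim N(0,I_N)$.

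Write $f=(v,w)\in\mathbb R^M\times\mathbb R^{N'}$ with $N'=N-M$, and split $z=(z_v,z_w)$ in the same way. Put $\rho=\sqrt{\log M}$. Define $J(f)=(2/n)\sum_ii^2\pi_i$ if $v=\rho\pi$ for a probability vector $\pi$ and $\|w\|\le M^{-1}\sum_ii\pi_i$. Otherwise let $J(f)=\infty$. This function is convex. Set

$$\lambda_j=\frac{\sqrt{N'}}{2jM},$$

and suppose that $f_0=(\rho e_j,0)$, where $e_j$ is the $j$th unit vector.

Let $Y=\|z_w\|=\sqrt{N'}+O_P(1)$. When $Y\ge1$, minimizing over $w$ reduces (1.2), with $\lambda=\lambda_j$, to minimizing

$$\tfrac12\|z_v-\rho\pi\|^2+\tfrac12\Big(Y-M^{-1}\sum_ii\pi_i\Big)^2+\lambda_j\sum_ii^2\pi_i$$

over probability vectors $\pi$. At $\pi=e_j$, the $i$th partial derivative minus the $j$th equals

$$\lambda_j(i-j)^2-\rho(\xi_i-\xi_j)-\frac{i-j}{M}\Big(Y-\sqrt{N'}-\frac jM\Big).$$

For $i\ne j$, the first term is at least a constant times $N^{1/10}$. The other terms are $O_P(\log M)$, uniformly in $i$ and $j$. Hence, with probability tending to 1, the solution has $\pi=e_j$, and $nR(\lambda_j)=\|w\|^2\le1$.

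Now draw $j$ uniformly, and write $\hat f=(\hat v,\hat w)$. If $\|\hat f-f_0\|^2<\rho^2/2$, then $j$ is identified by the point $\rho e_i$ nearest to $\hat v$. The best rule for identifying $j$ selects the largest coordinate of $z_v$. Its success probability is

$$\Pr\Big(\rho+\xi_1\ge\max_{2\le i\le M}\xi_i\Big),$$

which tends to 0 because the maximum is $(1+o_P(1))\sqrt{2\log M}$. Thus, for some $j$, the event $\|\hat f-f_0\|^2<\rho^2/2$ has probability tending to 0. □

## References

[1] Andrews, D.W.K.: Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. J. Econometrics **47**, 359-377 (1991)

[2] Bellec, P.C., Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49**, 1864-1903 (2021)

[3] Birgé, L.: Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. **42**, 273-325 (2006)

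[4] Chatterjee, S.: A new perspective on least squares under convex constraint. Ann. Statist. **42**, 2340-2381 (2014)

[5] Cook, R.D.: Detection of influential observation in linear regression. Technometrics **19**, 15-18 (1977)

[6] Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Numer. Math. **31**, 377-403 (1979)

[7] Kneip, A.: Ordered linear smoothers. Ann. Statist. **22**, 835-866 (1994)

[8] Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101-1112 (1986)

[9] Liu, Q., Okui, R.: Heteroscedasticity-robust $C_p$ model averaging. Econom. J. **16**, 463-472 (2013)

[10] Lukas, M.A.: Robust generalized cross-validation for choosing the regularization parameter. Inverse Problems **22**, 1883-1902 (2006)

[11] Lukas, M.A., de Hoog, F.R., Anderssen, R.S.: Performance of robust GCV and modified GCV for spline smoothing. Scand. J. Statist. **39**, 97-115 (2012)

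[12] Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math. **182**, 327-350 (2015)

[13] Marton, K.: A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. **6**, 556-571 (1996)

[14] Oliveira, N.L., Lei, J., Tibshirani, R.J.: Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447

[15] Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587-600 (1996)

[16] Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389-434 (2012)

[17] van de Geer, S., Wainwright, M.J.: On concentration for (regularized) empirical risk minimization. Sankhyā A **79**, 159-200 (2017)

[18] Wainwright, M.J.: Wild refitting for black box prediction. Preprint (2025)

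[19] Wu, C.F.J.: Jackknife, bootstrap and other resampling methods in regression analysis. Ann. Statist. **14**, 1261-1295 (1986)
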